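# A Sharp Threshold for the Weight Interval of Adaptive Threshold Elements Trained on Random Patterns

Claude

*Autonomous unpublished manuscript*

Schoenborn and Stanke showed that error correction with integer weights saturating at $\pm B$ converges on separable Boolean patterns with $d$ components if $B>w_g=d/(2\delta_1)$, where $\delta_1$ is the margin. This worst-case bound is shown to be a sharp threshold for training from zero on uniformly random inputs, for two classes of threshold functions. The first is given by almost all integer weight vectors of odd sum with entries bounded by $W$, where $C\le W\le e^{cd}$. The second consists of all threshold functions of $m\le cd$ of the inputs. For $B\ge(1+\varepsilon)w_g$, at most $4w_g^2/\varepsilon$ corrections occur. For $B\le(1-\varepsilon)w_g$ and large $d$, with probability at least $1-e^{-cd}$, the error stays above $(dW)^{-C}$ in the first class and $2^{-C(m+4)}$ in the second throughout $e^{cd}$ corrections. The constants $c,C$ depend only on $\varepsilon$.

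## 1. INTRODUCTION

A digital adaptive threshold element holds its weights in counters of limited range. Schoenborn and Stanke [10] determined a range that suffices for the error correction algorithm. For a Boolean threshold function of $n$ inputs it is about $(n+1)/2$ times the range needed to store the function. Their bound holds for every order of presentation, and their evidence for its sharpness is an oscillation between two patterns in the plane. Random patterns are usually much easier for this algorithm than badly chosen ones [2]. So it is natural to ask how much of the range is needed for an ordinary function and randomly drawn inputs.

For two large classes of functions the answer is that all of it is needed, up to a factor $1-\varepsilon$.

Other convergence theorems give sufficient conditions, for bounded synapses [11] or for constant step sizes without saturation [1]. In statistical mechanics, a truncated Hebbian rule reaches positive overlap with a binary teacher using of order $\sqrt n$ weight levels [5], and discrete weights can be obtained by rounding a continuous vector [9]. I know of no earlier proof of a sharp necessary range for the saturating error correction algorithm with random patterns.

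The second part gives the definitions and the upper bounds. The third part estimates the effect of a series of corrections on a large set of patterns. The fourth part derives a lower bound for training sets in which patterns of small margin are not too rare. The fifth part applies it to threshold functions. For very small weights, as in the majority function, the threshold is obtained only up to a constant factor.

## 2. PATTERN SPACE AND UPPER BOUND OF CORRECTION STEPS

Put $d=n+1$, and let $P$ be the uniform measure on $Q=\{-1,1\}^d$. A training set is a nonempty set $Y\subset Q$ of augmented patterns, each multiplied by its class label. The weights lie in $\Lambda=\{-B,\dots,B\}^d$, where $B\ge1$ is an integer. The algorithm is

$$w(0)=0,\qquad w(k+1)=[\,w(k)+y(k)\,]_B,\qquad y(k)\in Y,\quad w(k)\cdot y(k)\le0. \tag{1}$$

Here $[\,\cdot\,]_B$ truncates each component to $[-B,B]$, and $k$ counts corrections only. Patterns are presented independently and uniformly from $Y$. Thus $y(k)$ is uniform among the patterns misclassified by $w(k)$.

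**Definition 1.** The *error* of $w$ and the *margin distribution* of $Y$ are

$$e(w)=P\{y\in Y: w\cdot y\le0\},\qquad F(\theta)=\min_{w\in\Lambda}P\{y\in Y:w\cdot y\le\theta\}.$$

**Definition 2.** A weight is *nearly saturated* if $|w_i|>B-\sqrt d$. The number of such weights is $s(w)$.

For separable $Y$, the margin and the sufficient bound of [10] are

$$\delta_1=\max_{w\in[-1,1]^d}\ \min_{y\in Y}w\cdot y,\qquad w_g=\frac d{2\delta_1}.$$

Let $0<\varepsilon<1$. Truncation does not increase the distance to any $w^*\in[-B,B]^d$, so

$$|w(k+1)-w^*|^2\le|w(k)-w^*|^2+d-2w^*\cdot y(k). \tag{2}$$

This is the classical distance argument [3, 10]. If $B\ge(1+\varepsilon)w_g$, take for $w^*$ a maximizer in the definition of $\delta_1$, multiplied by $(1+\varepsilon)w_g$. Each correction then lowers the squared distance by at least $\varepsilon d$. In any order of presentation,

$$\text{the number of corrections is at most }4w_g^2/\varepsilon. \tag{3}$$

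A few exceptional patterns can be tolerated. Suppose that $F((1+\varepsilon)d/2)\le p$, and let $w^*$ attain this minimum. While $e(w(k))>8Bp/\varepsilon$, a correction has $w^*\cdot y(k)\le(1+\varepsilon)d/2$ with probability at most $\varepsilon/(8B)$. Since always $w^*\cdot y\ge-Bd$, the expected decrease in (2) is at least $\varepsilon d/2$. Therefore

$$\text{an error of at most }8Bp/\varepsilon\text{ is reached within }2B^2/\varepsilon\text{ corrections on average.} \tag{4}$$

Theorem 1 below is a converse to (4).

## 3. DISPLACEMENT OF THE WEIGHTS BY A SERIES OF CORRECTIONS

Fix $0<\eta\le2^{-12}$ and put $b=\eta^4$, $R=1/\eta$. Fix also $w\in\Lambda$ and an integer $t\ge1$.

Let $\lambda$ be the uniform measure on $\Omega=\{-1,1\}^t$. A series of $t$ patterns is written $\omega=(\omega_1,\dots,\omega_d)\in\Omega^d$, where $\omega_i$ lists the increments of the $i$th weight. Let $w^\omega$ be the result of adding these patterns to $w$, truncating after each. Define

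$$X_i(\omega_i)=\frac{w_i^\omega-w_i}{\sqrt t},\qquad Z(\omega_i)=\frac{\text{sum of the entries of }\omega_i}{\sqrt t},\qquad h_i=[X_i]_R .$$

We write $\lambda g$ for the mean of $g$ under $\lambda$, and likewise for other measures.

**Lemma 1.**

(a) $\lambda X_i^2\le1$, and $\lambda e^{x(X_i-\lambda X_i)}\le e^{x^2/2}$ for all real $x$.

(b) If $t\le B^2$, then $\operatorname{Var}_\lambda h_i\ge2^{-10}$.

(c) $\lambda(X_i-Z)^2\le4$. If $w_i$ is not nearly saturated, then $\lambda(X_i-Z)^2\le4t/d$.

*Proof.* (a) A random step raises the mean squared distance from $w_i$ by at most 1. Changing one increment changes $X_i$ by at most $2/\sqrt t$, so the second claim is the bounded differences inequality [4].

(b) For $t<256$ we have $h_i=X_i$, and the last step alone gives variance at least $1/(4t)$.

Let $t\ge256$. The truncated walk has the same law as a free walk from $w_i$ folded at $\pm(B+\frac12)$. Folding does not increase distances, and it is two-to-one on each period of length $4B+2$. With probability at least $3/4$ the free walk ends within $2\sqrt t\le2B$ of $w_i$. On this event $h_i=X_i$, and each value has probability at most $2/\sqrt t$, because the atoms of the free walk are at most $1/\sqrt t$. At most $\sqrt t/8+1\le3\sqrt t/16$ values of $X_i$ lie within $1/16$ of $\lambda h_i$. Hence $|h_i-\lambda h_i|>1/16$ with probability at least $3/8$, which proves (b).

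(c) The first bound follows from (a). The truncated and the free walk agree until they reach $\pm B$. If $w_i$ is not nearly saturated, this happens within $t$ steps with probability at most $t/d$, by Kolmogorov's inequality. Apply the first bound to the remaining steps. ∎

Put

$$\beta^2=\frac1d\sum_i(\lambda X_i)^2\le1,\qquad v=\frac1d\sum_i\operatorname{Var}_\lambda h_i\le1 .$$

Call a subset of $\Omega^d$ *exceptional* if its uniform measure is less than $e^{-b^2d/2}$.

The next lemma says that almost every series lowers the margin on a sizeable part of any large set of patterns. It is related to the reverse hypercontractive inequality for two sets [8, Theorem 3.4], but it controls a prescribed tail and allows truncation. The device of coupling two measures one coordinate at a time is due to Marton [7].

**Lemma 2.** Let $0<a\le b\sqrt d$ and $\eta^{-2}\le\alpha\le b\sqrt d$. Let $A\subset Q$ satisfy $P(A)\ge e^{-a^2/2}$. For all $\omega$ outside an exceptional set,

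$$P\Big\{y\in A:\ \frac{(w^\omega-w)\cdot y}{\sqrt{td}}\le(1+\eta)a(b+\beta)-(v-3\eta)\alpha\Big\}\ge e^{-(a^2+(1+3\eta)\alpha^2)/2}. \tag{5}$$

*Proof.* Suppose that the set $A'$ of series violating (5) has measure at least $e^{-b^2d/2}$. Let $\mu$ and $\nu$ be uniform on $A$ and $A'$. Let $\mu_i$ be the law of $y_i$ given $y_1,\dots,y_{i-1}$ under $\mu$. Let $\nu_i$ be the law of $\omega_i$ given $\omega_1,\dots,\omega_{i-1}$ under $\nu$. Write $m_i$ for the mean of $\mu_i$, and put $V_i=\operatorname{Var}_{\nu_i}h_i$.

*The coupling.* Define a law $\pi$ by drawing $(y_i,\omega_i)$, given the earlier pairs, with probability

$$\mu_i(y_i)\,\nu_i(\omega_i)\,(1-\zeta_i),\qquad \zeta_i=\frac\alpha{\sqrt d}\,(y_i-m_i)\big(h_i(\omega_i)-\nu_ih_i\big).$$

We have $|\zeta_i|\le4\eta^3$, and $\zeta_i$ has mean zero in each variable separately. So $\pi$ has marginals $\mu$ and $\nu$. Its density with respect to $\mu\otimes\nu$ is $e^\ell$, where $\ell=\sum_i\ln(1-\zeta_i)$. Below, $E$ denotes expectation under $\pi$.

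*Entropy estimates.* With $D$ denoting relative entropy, put

$$K=\sum_iD(\mu_i\|\text{uniform}),\qquad\kappa_i=D(\nu_i\|\lambda),\qquad K'=\sum_i\kappa_i .$$

The chain rule gives $EK\le a^2/2$ and $EK'\le b^2d/2$. Pinsker's inequality bounds total variation distance by $\sqrt{D/2}$. It gives

$$\sum_i m_i^2\le2K,\qquad|V_i-\operatorname{Var}_\lambda h_i|\le3R^2\sqrt{\kappa_i}. \tag{6}$$

For the second bound, write the variance as the mean of $(h-h')^2/2\in[0,2R^2]$ over two independent copies. In particular, $E\sum_i V_i\le2d$.

Integrating Lemma 1(a) against a Gaussian shows that $\lambda\exp((X_i-\lambda X_i)^2/4)\le\sqrt2$. The inequality $\nu_ig\le\kappa_i+\ln\lambda e^g$ (see [4]) and Lemma 1(a) therefore give

$$|\nu_iX_i-\lambda X_i|\le\sqrt{2\kappa_i},\qquad\nu_iX_i^2\le5+8\kappa_i. \tag{7}$$

*Conditional means.* Both $h_i$ and $X_i-h_i$ are nondecreasing functions of $X_i$. Hence $\operatorname{Cov}_{\nu_i}(h_i,X_i)\ge V_i$, and

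$$E(y_iX_i\mid\text{past})\le m_i\,\nu_iX_i-\frac\alpha{\sqrt d}(1-m_i^2)V_i. \tag{8}$$

By (6), (7) and the Cauchy–Schwarz inequality,

$$\sum_im_i\,\nu_iX_i\le G:=\sqrt{2K}\,\big(\sqrt{2K'}+\beta\sqrt d\big),\qquad EG\le a(b+\beta)\sqrt d.$$

Taylor's formula for $(1-\zeta)\ln(1-\zeta)$, and the bound $|\ln(1-\zeta_i)|\le|\zeta_i|/(1-4\eta^3)$, give

$$E(\ln(1-\zeta_i)\mid\text{past})\le\frac{\alpha^2V_i}{2d(1-4\eta^3)},\qquad E(\ln^2(1-\zeta_i)\mid\text{past})\le\frac{2\alpha^2V_i}d. \tag{9}$$

Subtract from $\sum_i y_iX_i$ and from $\ell$ the sums of the conditional means of their terms, and call the results $M$ and $M'$. They are sums of martingale differences. By (7) and (9), $EM^2\le6d$ and $EM'^2\le4\alpha^2$.

*An event of probability at least $\eta/4$.* By Markov's inequality, $G\le(1+\eta)a(b+\beta)\sqrt d$ with probability at least $\eta/(1+\eta)\ge3\eta/4$. Each of the inequalities

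$$K\le4a^2/\eta,\qquad K'\le4b^2d/\eta,\qquad M\le\sqrt{48d/\eta},\qquad M'\le\alpha\sqrt{32/\eta}$$

fails with probability at most $\eta/8$. So all five hold on an event $\mathcal E$ with $\pi(\mathcal E)\ge\eta/4$.

On $\mathcal E$, the estimates (6) and $V_i\le R^2$ give

$$\Big|\frac1d\sum_i V_i-v\Big|\le6\eta^{3/2}\le\eta,\qquad\frac1d\sum_i m_i^2V_i\le8\eta^5\le\eta .$$

Since $\alpha\ge\eta^{-2}$, we have $\sqrt{48/\eta}\le\eta\alpha$ and $\sqrt{32/\eta}\le\eta\alpha/4$. By (8), every pair $(y,\omega)\in\mathcal E$ satisfies the inequality inside the braces of (5). By (9), on $\mathcal E$,

$$\ell\le(1+2\eta)\alpha^2/2+\eta\alpha^2/4 .$$

Finally $\ln(4/\eta)\le\eta\alpha^2/4$, so

$$(\mu\otimes\nu)(\mathcal E)\ge e^{-(1+3\eta)\alpha^2/2}.$$

Averaging over $\omega$ yields a series in $A'$ that satisfies (5), a contradiction. ∎

Two choices of $\alpha$ are needed. Put $r=1+2(1+3\eta)b^2$.

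**Corollary 1.** Let $\eta^{-6}/2\le a\le\eta^2b\sqrt d$ and $P(A)\ge e^{-a^2/2}$. Each of the following holds for all $\omega$ outside an exceptional set.

(a) If $t\le B^2$, then

$$P\{y\in A:(w^\omega-w)\cdot y\le-a\sqrt{td}\}\ge e^{-(2^{15}a)^2/2}.$$

(b) If $s(w)+t\le(\eta b)^2d/4$, then

$$P\{y\in A:(w^\omega-w)\cdot y\le-(1-17\eta)\,ab\sqrt{td}\}\ge e^{-(ra)^2/2}.$$

*Proof.* For (a), take $\alpha=2^{14}a$. Lemma 1(b) gives $v-3\eta\ge2^{-12}$, and $(1+\eta)(b+\beta)\le2$.

For (b), take $\alpha=2ab$. By Lemma 1(c), the numbers $\varphi_i=\lambda(X_i-Z)^2$ have average at most $(\eta b)^2$. Hence $\beta\le\eta b$. Since $\lambda Z^4\le3$, truncation at $R$ changes $Z$ by at most $\sqrt3\,\eta$ in $L^2(\lambda)$. The standard deviation of $h_i$ is therefore at least $1-\sqrt{\varphi_i}-\sqrt3\,\eta$, which gives $v\ge1-4\eta$. It remains to note that $(1+\eta)^2-2(1-7\eta)\le-(1-17\eta)$ and $1+4(1+3\eta)b^2\le r^2$. ∎

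## 4. NECESSARY INTERVAL OF WEIGHTS

**Theorem 1.** For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $Y\subset Q$, $B\ge1$ and $e^{-cd}\le p\le1/2$. Assume one of these conditions:

(I) $F((1-\varepsilon)d/2)\ge p$, and $s(w)\le cd$ for every $w\in\Lambda$ with $e(w)<p$.

(II) $F(cd)\ge p$.

Then with probability at least $1-e^{-cd}$, algorithm (1) satisfies

$$e(w(k))\ge p^C\qquad\text{for all }0\le k\le e^{cd}.$$

The proof is a bootstrap. While errors are frequent, the corrections are random enough for Corollary 1 to apply. Repeated application turns patterns of margin at most $(1-\varepsilon)d/2$ into misclassified patterns, so errors remain frequent.

*Proof.* Put $\eta=\min(2^{-12},\varepsilon/23)$ and

$$a=\eta^{-6}\sqrt{\ln(1/p)},\qquad a_j=2^{15}r^ja\quad(0\le j\le J),$$

where $J$ is the least integer with $r^J\ge1/\eta$. Then $a\ge\eta^{-6}/2$ and $e^{-a^2/2}\le p/2$. Also $e^{-a_J^2/2}=p^C$, where $C$ depends only on $\varepsilon$.

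We take $c$ sufficiently small in terms of $\varepsilon$. Because $\ln2\le\ln(1/p)\le cd$, this makes $d$ large and ensures $a_J\le\eta^2b\sqrt d$. The integer $T=\lfloor(1-\eta)b^2d/a_J^2\rfloor$ then satisfies

$$T\ge(1-2\eta)\,b^2d/a_J^2,\qquad cd+T\le(\eta b)^2d/4. \tag{10}$$

Put $t_0=\min(T,B^2)$.

*Exceptional series are avoided.* Suppose that an exceptional set for a length $t\le T$ is chosen at some time, depending on the past. At a state with error at least $p^C$, each pattern is the next correction with probability at most $2^{-d}e^{a_J^2/2}$. Consider the event that the next $t$ corrections are all made at such states and form a series in the chosen set. Its probability is at most

$$e^{Ta_J^2/2}\,e^{-b^2d/2}\le e^{-\eta b^2d/2}.$$

For each $k\ge1$ we shall use at most $J$ exceptional sets. They concern the corrections from time $k'=\max(0,k-t_0)$ to time $k$, and they are determined by $w(k')$. With probability at least

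$$1-Je^{cd}e^{-\eta b^2d/2}\ge1-e^{-cd},$$

none of the resulting events occurs for $k\le e^{cd}$. Assume this. We prove $e(w(k))\ge p^C$ by induction on $k$. The induction hypothesis guarantees that the series leading to $w(k)$ lies outside its exceptional sets.

Under either condition, $e(0)=P(Y)\ge p$. Whenever $e(w(k'))\ge p$, apply Corollary 1(a) to the patterns misclassified by $w(k')$. This gives

$$e(w(k))\ge e^{-a_0^2/2}. \tag{11}$$

In particular, (11) holds for $k\le t_0$.

*Case 1: $B^2\le T$, or (II) holds.* For every $w\in\Lambda$, the set

$$A(w)=\{y\in Y:w\cdot y\le a\sqrt{t_0d}\}$$

has measure at least $e^{-a^2/2}$. Indeed, if $t_0=B^2$, then Hoeffding's inequality shows that $A(w)$ omits measure at most $e^{-a^2/2}\le p/2$ from $Y$. Otherwise $t_0=T$ and (II) holds, and (10) gives $a\sqrt{Td}\ge(a/a_J)\,bd/2\ge cd$.

Corollary 1(a), applied to $A(w(k-t_0))$, now gives (11) for $k>t_0$ as well.

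*Case 2: $T<B^2$ and (I) holds.* Here $t_0=T$. Define the levels

$$\theta_j=\max\Big\{0,\ (1-\varepsilon)\frac d2-(1-17\eta)\,b\sqrt{Td}\,\sum_{i<j}a_i\Big\}.$$

By (10) and the choice of $J$,

$$(1-17\eta)\,b\sqrt{Td}\,\sum_{i<J}a_i\ \ge\ (1-17\eta)(1-2\eta)\frac{b^2d}{a_J}\cdot\frac{(1-\eta)a_J}{2(1+3\eta)b^2}\ \ge\ (1-23\eta)\frac d2 .$$

Hence $\theta_J=0$. This computation is the source of the constant $1/2$.

We strengthen the induction hypothesis to

$$P\{y\in Y:w(k)\cdot y\le\theta_j\}\ge e^{-a_j^2/2}\qquad(0\le j\le J). \tag{12}$$

For $j=J$ this is the required bound. Since (11) implies (12), we may suppose that $k>T$ and $e(w(k-T))<p$.

Then (I) and (10) allow Corollary 1(b) at $w(k-T)$ with $t=T$. For each $j<J$, apply it with parameter $a_j$ to the set in (12) at time $k-T$. This gives (12) for $j+1$ at time $k$. For $j=0$, inequality (12) holds at all times by (I). The induction is complete. ∎

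Some assumption on the number of patterns is needed. The set $Y=\{(1,1,\dots,1),(1,-1,\dots,-1)\}$ has $w_g=d/2$, yet it is learned in two corrections with $B=1$.

## 5. EXAMPLE: BOOLEAN THRESHOLD FUNCTIONS

A threshold function $f:\{-1,1\}^n\to\{-1,1\}$ has the training set $Y=\{f(x)(x,1)\}$. This set contains one pattern of each pair $\pm y$. The probability of a mistake on a uniformly random input is $2e(w)$. If $f(x)=\operatorname{sign}(u\cdot(x,1))$ for an integer vector $u$ of odd sum, then $Y=\{y:u\cdot y\ge1\}$.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $d\ge C$, and let $W$ be an integer with $1\le W\le e^{cd}$. For all but a fraction $1/d$ of the vectors $u\in\{-W,\dots,W\}^d$ of odd sum, the following hold.

(a) $\delta_1=1/U$ and $w_g=dU/2$, where $U=\max_i|u_i|$.

(b) Let $1\le B\le c\,w_g$, or let $W\ge C$ and $1\le B\le(1-\varepsilon)w_g$. Then, with probability at least $1-e^{-cd}$, we have $e(w(k))\ge(dW)^{-C}$ for all $k\le e^{cd}$.

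Three lemmas prepare the proof. They use an elementary fact. Let $g$ have fewer than $d$ components, each of modulus at most $W$, and let $z$ be a uniform sign vector. Then

$$\Pr(|g\cdot z|\le W)\ge1/d. \tag{13}$$

To see this, pass from $z$ to $-z$ by changing one sign at a time. The inner product moves in steps of at most $2W$, so it visits $[-W,W]$. Each of the at most $d$ sign vectors on the path is uniform.

Call a set $I$ of indices *full* if the sums $\sum_{i\in I}\pm u_i$ include every integer of $[-4U,4U]$ that has the parity of $\sum_{i\in I}u_i$.

**Lemma 3.** Let $u$ have odd sum. Suppose that $I,I'$ are disjoint full sets of size at most $m$, and that some index outside them has $|u_i|=U$. Then $\delta_1=1/U$ and $F(B/U)\ge2^{-2m-2}/d$.

*Proof.* After renumbering and a change of sign, let $u_1=U$ and $1\notin I\cup I'$. Let $H$ be the set of remaining indices. Inner products below are taken over the indices on which the sign vector is defined.

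Fix $z\in\{-1,1\}^H$ with $|u\cdot z|\le U$. Let $q\in\{0,1\}$ be the parity of $\sum_{i\in I}u_i$. For $0\le j<U$, choose sign vectors $\sigma_j$ on $I$ and $\rho_j$ on $I'\cup H$ such that

$$u\cdot\sigma_j=q+2j,\qquad u\cdot\rho_j=1-U-q-2j,\qquad\rho_j=z\ \text{ on }H.$$

This is possible because the sum required on $I'$ has the right parity and modulus at most $4U$. Consider the $2U$ patterns

$$(1,\sigma_j,\rho_j)\ \ (0\le j<U),\qquad(-1,-\sigma_{j-1},-\rho_j)\ \ (1\le j<U),\qquad(1,-\sigma_{U-1},-\rho_0).$$

Each satisfies $u\cdot y=1$, and their sum is $(2,0,\dots,0)$. So for every real vector $w$, one of them has $w\cdot y\le w_1/U$. This proves $\delta_1\le1/U$, and $u/U$ attains that value.

The pattern found equals $z$ or $-z$ on $H$. By (13), at least $2^{|H|}/d$ vectors $z$ are admissible. We obtain at least half as many distinct patterns, and $|H|\ge d-2m-1$. ∎

**Lemma 4.** Let $u$ have odd sum and $U\le W$. Let $N\ge1$ be an integer with $B\ge(N+1)\sqrt d$. Suppose that no interval of length $3W/N$ contains $|u_i|$ for more than $m$ indices $i$. If $s(w)>m+2N+1$, then $e(w)\ge2^{-2N-2}/d$.

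*Proof.* Set aside one nearly saturated index $l$. Order the other nearly saturated indices by the value of $u_i\operatorname{sign}w_i$. More than $m$ of them lie between the $N$ lowest and the $N$ highest. So each of the $N$ highest values exceeds each of the $N$ lowest by more than $3W/N$.

Put $y_i=\operatorname{sign}w_i$ at the $N$ highest indices. Put $y_i=-\operatorname{sign}w_i$ at the $N$ lowest and at $l$. These components contribute more than $2W$ to $u\cdot y$. They contribute at most $N\sqrt d-(B-\sqrt d)\le0$ to $w\cdot y$.

By (13) and symmetry, the other components $z$ satisfy both $|u\cdot z|\le W$ and $w\cdot z\le0$ with probability at least $1/(2d)$. Every such $y$ belongs to $Y$ and is misclassified. ∎

The next proof adapts Lueker's argument for random subset sums [6] to integers.

**Lemma 5.** Let the $u_i$ be independent and uniform on $\{-W,\dots,W\}$, and let $h\ge6$ be an integer. A given set of $9h$ indices is full with probability at least $1-W^2(3/4)^h-e^{-h}$.

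*Proof.* Start with $S=\{0\}$. For each of the first $h$ weights, replace $S$ by

$$S'=\big(S\cup(S+u_i)\big)\cap\{0,\dots,W\}.$$

Each missing point is added with probability $|S|/(2W+1)$, and $|S'|\le2|S|$. For $\psi(S)=(W+1)/|S|-1$ we get

$$E\big(\psi(S)-\psi(S')\mid S\big)\ge\frac{W+1}{2|S|^2}\cdot\frac{(W+1-|S|)\,|S|}{2W+1}\ge\frac{\psi(S)}4 .$$

Initially $\psi=W$, and $\psi\ge1/W$ as long as a point is missing. Thus, except with probability $W^2(3/4)^h$, the subset sums include $0,\dots,W$. The signed sums then include $x,x+2,\dots,x+2W$ for some $x$ with $|x|\le hW$.

The moduli of the other $8h$ weights have mean at least $W/2$. By Hoeffding's inequality they sum to at least $2hW\ge(h+6)W$, except with probability $e^{-h}$. Their signed sums then meet every closed interval of length $2W$ in $[-(h+6)W,(h+6)W]$. Adding the two kinds of sums gives every integer of the right parity in $[-4W,4W]$. ∎

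*Proof of Theorem 2.* Let $c_1<1$ be an admissible value of $c$ in Theorem 1, and take $c$ much smaller and $d$ large. Choose the $u_i$ independently. The sum is odd with probability at least $1/3$, so conditioning on this event at most triples probabilities.

Put $h=\lceil10\ln(dW)\rceil$ and fix three disjoint sets of $9h$ indices. By Lemma 5, all three are full except with probability $O(d^{-2})$. Two of them avoid a given index of maximal weight. Lemma 3 gives (a), and also

$$F(B/U)\ge p:=(dW)^{-130}\ge e^{-c_1d}.$$

If $B\le c_1w_g$, then $B/U\le c_1d$, so condition (II) holds.

It remains to treat $c_1w_g<B\le(1-\varepsilon)w_g$, where we may assume $W\ge8/c_1$. Put $N=\lceil48/c_1\rceil$. There are at most $N$ fixed intervals of length $6W/N$ such that every subinterval of $[0,W]$ of length $3W/N$ lies in one of them. Each contains $|u_i|$ with probability at most $6/N+1/W\le c_1/4$. So, except with probability $Ne^{-c_1^2d/8}$, the hypothesis of Lemma 4 on $u$ holds with $m=c_1d/2$.

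For large $d$ we have $B>c_1d/2\ge(N+1)\sqrt d$ and $2^{-2N-2}/d\ge p$. Hence $e(w)<p$ implies $s(w)\le c_1d/2+2N+1\le c_1d$. Since $B/U\le(1-\varepsilon)d/2$, condition (I) holds.

In both cases Theorem 1 gives (b). The excluded vectors $u$ have total probability less than $1/d$. ∎

If only a small fraction of the inputs matter, no function has to be excluded.

**Theorem 3.** For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $d\ge C$, let $f$ be any threshold function depending on at most $m\le cd$ inputs, and let $1\le B\le(1-\varepsilon)w_g$. Then, with probability at least $1-e^{-cd}$, we have $e(w(k))\ge2^{-C(m+4)}$ for all $k\le e^{cd}$.

*Proof.* Let $c_1$ be as above and put $p=2^{-m-4}$. Membership in $Y$ depends only on a set $I$ of at most $m+1$ components, namely the relevant inputs and the last component. The path argument for (13) shows that $\delta_1\le1$.

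Given $w\in\Lambda$, apply the definition of $\delta_1$ to $w/B$ with its components outside $I$ replaced by zero. This yields signs on $I$ that ensure $y\in Y$ and contribute at most $B\delta_1$ to $w\cdot y$. The other components contribute at most 0 with probability at least $1/2$. Hence $F(B\delta_1)\ge p$.

If $B\le2\sqrt d$, then (II) holds. Otherwise, suppose that two weights outside $I$ are nearly saturated. Give the corresponding components of $y$ the opposite signs to these weights. They contribute less than $-B\le-B\delta_1$, so the same count gives $e(w)\ge p$. Thus $e(w)<p$ implies $s(w)\le m+2\le c_1d$, and (I) holds. Apply Theorem 1. ∎

For example, $f(x)=x_1$ can be stored with $B=1$ and has $w_g=d/2$. For every $B\le(1-\varepsilon)d/2$, with high probability the error stays above a positive constant for exponentially many corrections.

For majority, $u=(1,\dots,1)$ with $d$ odd, any four indices form a full set. Lemma 3 and condition (II) give failure for $B\le cd$, with an absolute constant $c$. Here all the weights can approach saturation together, so condition (I) fails. Whether the constant is $1/2$ for this function is not settled here.

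## 6. SUMMARY

The sufficient weight interval of [10] was examined for training from zero on uniformly random patterns. For almost all weight vectors of odd sum with $C\le W\le e^{cd}$, and for all threshold functions of at most $cd$ inputs, it is also necessary up to a factor $1-\varepsilon$ for convergence within $e^{cd}$ corrections (Theorems 2 and 3). When $w_g$ is polynomial in $d$, the number of corrections therefore changes from polynomial, by (3), to exponential as $B$ falls from $(1+\varepsilon)w_g$ to $(1-\varepsilon)w_g$. For the functions of Theorem 2, training then takes about $\log_2(d/2)$ more bits per weight than storage. For small $W$ and for majority, the threshold is determined up to a constant factor. For general training sets, (4) and Theorem 1 bound the attainable error through the margin distribution near $d/2$, provided that vectors of small error have few nearly saturated weights.

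## REFERENCES

[1] H. H. Bauschke, T. T. Tung: Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265 (2026).

[2] E. B. Baum: The perceptron algorithm is fast for nonmalicious distributions. Neural Computation *2* (1990), 248–260.

[3] H. D. Block, S. A. Levin: On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. Amer. Math. Soc. *26* (1970), 229–235.

[4] S. Boucheron, G. Lugosi, P. Massart: Concentration inequalities. Oxford University Press, Oxford 2013.

[5] W. Kinzel, R. Urbanczik: On-line learning in a discrete state space. arXiv:cond-mat/9705257 (1997).

[6] G. S. Lueker: Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures and Algorithms *12* (1998), 51–62.

[7] K. Marton: A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory *32* (1986), 445–446.

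[8] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov: Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel J. Math. *154* (2006), 299–336.

[9] M. Rosen-Zvi, I. Kanter: Training a perceptron in a discrete weight space. arXiv:cond-mat/0102490 (2001).

[10] W. Schoenborn, G. Stanke: Convergence properties of adaptive threshold elements in respect to application and implementation. Kybernetika *16* (1980), No. 2.

[11] W. Senn, S. Fusi: Learning only when necessary: better memories of correlated patterns in networks with bounded synapses. Neural Computation *17* (2005), 2106–2138.
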